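# Target Propagation Is Gauss-Newton with Chord Slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Meulemans et al. (2020) showed that target propagation (TP) in an invertible network computes its targets by a block-diagonal Gauss-Newton step, in the limit of small step size. Existing proofs linearize the network or its inverse, and then need the inverse function theorem or an estimate of the remainder. Here, we give a proof that needs neither. Subtracting the activations from the targets shows that TP solves the Gauss-Newton equations *exactly, at every step size*, once the tangent slope of each neuron is replaced by a chord slope. The theorem follows because chord slopes tend to tangent slopes. The same identity gives the second-order error bound and shows that the invertibility of the Jacobian, taken for granted in the original proof, cannot be dropped.

## 1 Introduction

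Backpropagation (BP) trains a network by sending errors through the transposed forward weights, which is hard to reconcile with what is known about neural circuits. *Target propagation* (TP) instead sends desired activations through inverses of the layers (Bengio, 2014; Lee et al., 2015). The main theorem of Meulemans et al. (2020, Theorem 2) identifies what these targets compute. In an invertible network, they are Gauss-Newton (GN) steps on the activations, to first order in the step size.

The original proof, building on Lee et al. (2015), Taylor-expands every inverse layer, applies the inverse function theorem, and compares the outcome with a pseudo-inverse formula for the GN step. The shortest later derivations that we know follow two routes. Ernoult et al. (2022, Section 3.2) and Castiglione et al. (2026, Section 2.2) differentiate the composed inverse and invoke the inverse function theorem. Bengio (2020) linearizes the forward map and argues with approximate equalities. To complete that argument, one must show that the discarded remainder is small compared with the step size.

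Closest to our approach, Ahmad et al. (2020) subtract the forward pass from the target pass. They obtain an exact identity for linear networks, and turn to linearized, infinitesimal targets for nonlinear ones. We keep the subtraction exact by using chord slopes. This device is not ours: it is Carathéodory's formulation of the derivative (see Kuhn, 1991), and the rescale rule of DeepLIFT multiplies the same slopes through a network (Shrikumar et al., 2017). Our contribution is its use to prove the correspondence between TP and GN.

Here, we (i) derive an exact linear equation for the TP updates and (ii) obtain the main theorem from it by a limit of scalar difference quotients. (iii) We read off from the same equation the error term and the behavior at singular Jacobians. (iv) For completeness, we also give a short proof of the companion theorem on non-invertible networks, by classical means.

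## 2 Background and Notation

**Target propagation.** The network computes

$$h_k=f_k(h_{k-1})=s_k(a_k),\qquad a_k=W_kh_{k-1},\qquad k=1,\dots,L, \tag{1}$$

where $s_k$ acts on each coordinate separately. For one sample with label $l$, the $L_2$ loss is $\frac12\|h_L-l\|^2$ and the output error is $e=h_L-l$. Given a step size $\eta>0$ and feedback maps $g_k$, TP sets

$$\hat h_L=h_L-\eta e,\qquad \hat h_k=g_k(\hat h_{k+1}),\qquad k=L-1,\dots,1. \tag{2}$$

We write $\Delta h_k=\hat h_k-h_k$ for the target updates, and $\hat a_k=W_k\hat h_{k-1}$ for $k\ge2$.

**Gauss-Newton optimization.** The Jacobian of the output with respect to $h_i$ is the product familiar from BP,

$$J_i=D_LW_L\cdots D_{i+1}W_{i+1},\qquad D_k=\operatorname{diag}\big(s_k'(a_k)\big), \tag{3}$$

with $J_L=I$. When the activations are the optimization variables, the GN curvature matrix has blocks $J_i^TJ_j$ and the gradient has blocks $J_i^Te$. The block-diagonal approximation discards the blocks with $i\ne j$. By definition, its step $(v_1,\dots,v_L)$ therefore solves

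$$J_i^TJ_i\,v_i=-J_i^Te,\qquad i=1,\dots,L. \tag{4}$$

## 3 Theoretical Results

We first treat the main theorem, then its hypotheses and error term, and finally non-invertible networks. All proofs are in the supplementary material (SM). Section A.1 contains the entire proof of the main theorem.

### 3.1 TP solves the GN equations with chord slopes

We work with the same class of networks as Meulemans et al. (2020).

**Condition 1 (Invertible networks).** Every $W_k$ is an invertible matrix, every $s_k$ is a differentiable increasing bijection of $\mathbb R$, and $g_{k-1}=f_k^{-1}$.

Each neuron has two pre-activations, $a_{k,j}$ and $\hat a_{k,j}$. Let $\hat D_k$ be the diagonal matrix of the slopes of the chords between them:

$$(\hat D_k)_{jj}=\frac{s_k(\hat a_{k,j})-s_k(a_{k,j})}{\hat a_{k,j}-a_{k,j}}, \tag{5}$$

read as $s_k'(a_{k,j})$ when the two points coincide. Let $\hat J_i$ be the product (3) with $\hat D_k$ in place of $D_k$.

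**Lemma 1.** *Under Condition 1, $\hat J_i\,\Delta h_i=-\eta e$ for every layer $i$ and every $\eta>0$.*

This identity has no error term, so all that remains is to let the chords become tangents.

**Theorem 2 (Main theorem).** *Assume Condition 1, a mini-batch of size 1 and the $L_2$ loss. For every layer $i$:*

*(a) For every $\eta>0$, the vector $\Delta h_i/\eta$ solves the block-diagonal GN equation (4) with $\hat J_i$ in place of $J_i$. Moreover, $\hat J_i\to J_i$ as $\eta\to0$.*

*(b) If $J_i$ is invertible, then*

$$\lim_{\eta\to0}\frac{\Delta h_i}{\eta}=-J_i^{-1}e,$$

*which is the unique solution of (4).*

Part (b) is Theorem 2 of Meulemans et al. (2020), whose proof also uses that $J_i$ is invertible. We divide by $\eta$ because the unnormalized updates of both methods tend to zero, as Roulet and Harchaoui (2021) point out. Part (a) is additional: it holds at finite step sizes, and also when $J_i$ is singular.

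### 3.2 The same identity controls singular Jacobians and the error term

The original proof treats the invertibility of $J_i$ as a consequence of Condition 1. However, an increasing bijection such as $a\mapsto a^3$ can have a vanishing derivative. By (3), $J_i$ is invertible exactly when no neuron above layer $i$ sits at such a point. The next result shows that this hypothesis is necessary, so nothing is lost by stating it. It also recovers the error bound of Meulemans et al. (2020, Lemma 1).

**Proposition 3.** *In the setting of Theorem 2:*

*(a) If $e$ lies outside the range of $J_i$, then $\|\Delta h_i\|/\eta\to\infty$ as $\eta\to0$. For singular $J_i$, this is the case for almost every label.*

*(b) If $J_i$ is invertible and every $s_k'$ is locally Lipschitz, as for smooth activations, then $\Delta h_i=-\eta J_i^{-1}e+\mathcal O(\eta^2)$.*

For an example of (a), take two scalar layers with $W_1=W_2=1$, $s_1(a)=a$, $s_2(a)=a^3$, input $0$ and label $1$. Then $J_1=0$, while $\Delta h_1=\eta^{1/3}$.

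### 3.3 Completing a square gives GN targets in non-invertible networks

We now drop Condition 1 and allow arbitrary layer sizes. Difference target propagation (Lee et al., 2015) uses the targets $\hat h_k=h_k+g_k(\hat h_{k+1})-g_k(h_{k+1})$. Fix a layer $i$ and a sample. Let

$$u(x)=(f_L\circ\dots\circ f_{i+1})(h_i+x)-h_L,$$

and let $w(y)$ be the update $\Delta h_i$ produced by the output target $h_L+y$. Both maps vanish at $0$. Their Jacobians there are $J=J_i$ and $G=J_{g_i}\cdots J_{g_{L-1}}$, where $J_{g_k}$ is the Jacobian of $g_k$ at $h_{k+1}$. With direct feedback from the output, $G$ has a single factor.

For samples $b=1,\dots,B$ and independent standard Gaussian vectors $\epsilon_1,\epsilon_2$, the *difference reconstruction loss* of Meulemans et al. (2020) is

$$\mathcal L(\sigma)=\frac1{\sigma^2}\sum_{b=1}^B\mathbb E\Big[\big\|w^{(b)}\big(u^{(b)}(\sigma\epsilon_1)\big)-\sigma\epsilon_1\big\|^2+\lambda\big\|w^{(b)}(\sigma\epsilon_2)\big\|^2\Big].$$

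**Theorem 4 (Meulemans et al., 2020, Theorem 4).** *Let the forward and feedback maps be differentiable, let $\lambda>0$, and suppose that $\mathcal L(\sigma_0)<\infty$ for some $\sigma_0>0$. Then*

$$\lim_{\sigma\to0}\mathcal L(\sigma)=\sum_{b=1}^B\mathbb E\Big[\|G^{(b)}J^{(b)}\epsilon_1-\epsilon_1\|^2+\lambda\|G^{(b)}\epsilon_2\|^2\Big]. \tag{6}$$

*As a function of the matrix $G$, each summand has the unique minimizer $J^T(JJ^T+\lambda I)^{-1}$. This matrix tends to the pseudo-inverse $J^\dagger$ as $\lambda\to0$.*

The finiteness assumption is implicit in the original statement, since the limit could not be finite without it. The minimization is a known regularized inverse problem; Chung et al. (2015) solve even its rank-constrained version. We claim no novelty for completing the square. It replaces the traces and matrix gradients of the original proof, and it gives global optimality and uniqueness at once.

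## 4 Discussion

The earlier derivations of Theorem 2 are already short once their tools are granted. The simplification here lies in what the proof has to use.

| Argument | What is linearized | What justifies the limit |
|---|---|---|
| Meulemans et al. (2020) | Every inverse layer | Inverse function theorem and a chain of Taylor remainders |
| Ernoult et al. (2022); Castiglione et al. (2026) | The composed inverse | Inverse function theorem |
| Bengio (2020) | The forward map | A bound $\Delta h_i=\mathcal O(\eta)$ to control the remainder, left implicit |
| This paper | Nothing | The definition of $s_k'$ and continuity of $s_k^{-1}$ |

The proof never differentiates a feedback map and has no remainder to estimate. It relies on the element-wise form of the activations in Condition 1. For general invertible layers, which lie outside the theorem, the inverse function theorem remains the natural tool.

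The proof also describes TP at finite step sizes. In an invertible network, the only difference between a TP target and a GN target is that TP measures each neuron's slope between its activation and its target, whereas GN measures it at the activation.

---

# Supplementary Material

## A Proofs of the theoretical results

### A.1 Proofs for Section 3.1

**Proof of Lemma 1.** Since $g_{k-1}$ inverts $f_k$, the targets obey the forward equation $\hat h_k=s_k(\hat a_k)$. Subtracting (1) and using (5) gives

$$\Delta h_k=\hat D_k(\hat a_k-a_k)=\hat D_kW_k\,\Delta h_{k-1}.$$

Applying this for $k=i+1,\dots,L$ yields $\hat J_i\Delta h_i=\Delta h_L=-\eta e$. ∎

**Proof of Theorem 2.** (a) Multiplying Lemma 1 by $\hat J_i^T/\eta$ gives (4) with $\hat J_i$ in place of $J_i$. Each $s_k^{-1}$ is increasing and onto $\mathbb R$, so it has no jumps and is continuous. Hence $\hat a_k\to a_k$ as $\eta\to0$. By the definition of the derivative, $\hat D_k\to D_k$, and so $\hat J_i\to J_i$.

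(b) If $J_i$ is invertible, then so is $\hat J_i$ for small $\eta$, and

$$\Delta h_i/\eta=-\hat J_i^{-1}e\;\longrightarrow\;-J_i^{-1}e.$$

Cancelling $J_i^T$ in (4) shows that this limit is its unique solution. ∎

### A.2 Proofs for Section 3.2

**Proof of Proposition 3.** (a) If $\|\Delta h_i\|/\eta$ does not tend to infinity, then $\Delta h_i/\eta$ converges to some $v$ along a sequence $\eta\to0$. Lemma 1 and $\hat J_i\to J_i$ give $J_iv=-e$, so $e$ is in the range of $J_i$. For singular $J_i$, the labels with $h_L-l$ in this range form a proper affine subspace.

(b) For $k>i$, the matrix $J_{k-1}$ is a square factor of $J_i$ and is therefore invertible. Theorem 2(b) then gives $\hat a_k-a_k=W_k\Delta h_{k-1}=\mathcal O(\eta)$. By the mean value theorem, each chord slope is a value of $s_k'$ between $a_{k,j}$ and $\hat a_{k,j}$. Thus $\hat D_k-D_k=\mathcal O(\eta)$ and $\hat J_i-J_i=\mathcal O(\eta)$. By Lemma 1,

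$$\Delta h_i+\eta J_i^{-1}e=J_i^{-1}(J_i-\hat J_i)\,\Delta h_i=\mathcal O(\eta^2).\qquad∎$$

### A.3 Proofs for Section 3.3

**Proof of Theorem 4.** The loss is a finite sum of nonnegative terms, so it suffices to treat one sample.

*The limit.* For $z=(x,y)\in\mathbb R^d$, put $\varphi(z)=\big(w(u(x))-x,\ \sqrt\lambda\,w(y)\big)$. With $\epsilon=(\epsilon_1,\epsilon_2)$, we have $\mathcal L(\sigma)=\mathbb E\|\varphi(\sigma\epsilon)/\sigma\|^2$. Since $\varphi(0)=0$ and $\varphi$ is differentiable at $0$,

$$\varphi(\sigma\epsilon)/\sigma\longrightarrow\big(GJ\epsilon_1-\epsilon_1,\ \sqrt\lambda\,G\epsilon_2\big)\quad\text{for every }\epsilon,$$

and there are $C,\delta>0$ with $\|\varphi(z)\|\le C\|z\|$ for $\|z\|\le\delta$. On the event $\|\sigma\epsilon\|\le\delta$, the integrand is at most $C^2\|\epsilon\|^2$. By dominated convergence, the contribution of this event tends to the right side of (6).

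For $\sigma<\sigma_0$, comparing the densities of $\sigma\epsilon$ and $\sigma_0\epsilon$ on $\|z\|>\delta$ bounds the remaining contribution by

$$\mathcal L(\sigma_0)\,(\sigma_0/\sigma)^{d+2}\exp\!\Big(-\tfrac{\delta^2}{2}\big(\sigma^{-2}-\sigma_0^{-2}\big)\Big),$$

which tends to $0$. This proves (6).

*The minimum.* The limit equals $R(G)=\|GJ-I\|_F^2+\lambda\|G\|_F^2$. The matrix $K=J^T(JJ^T+\lambda I)^{-1}$ satisfies $(KJ-I)J^T+\lambda K=0$. Hence the cross term $2\langle (KJ-I)J^T+\lambda K,\,X\rangle_F$ in the expansion of $R(K+X)$ vanishes, and

$$R(K+X)=R(K)+\|XJ\|_F^2+\lambda\|X\|_F^2$$

for every $X$. Thus $K$ is the unique minimizer.

Finally, write a singular value decomposition as $J=\sum_j\mu_jp_jq_j^T$ with all $\mu_j>0$. As $\lambda\to0$,

$$K=\sum_j\frac{\mu_j}{\mu_j^2+\lambda}\,q_jp_j^T\;\longrightarrow\;\sum_j\frac1{\mu_j}\,q_jp_j^T=J^\dagger.\qquad∎$$
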